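# Uniqueness and Complexity of Boltzmann Equilibria in Monotone Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Best responses in mean field games (MFGs) are commonly smoothed either by entropy regularization or by a softmax of the optimal action values, the Boltzmann policy. In monotone games, the first choice gives a unique equilibrium at every temperature. We determine exactly when the second one does. For the uniform prior, monotonicity guarantees uniqueness if and only if the horizon is two, or it is three with at most five actions, or it is four with two actions. For affine rewards, approximating the equilibrium takes polynomial time in these cases. In all others it is PPAD-complete, even for linear congestion games, and fictitious play can fail. Finally, for $L$-Lipschitz rewards and long horizons $T$, the temperature needed for uniqueness and for convergence of fixed point iteration is asymptotically $\frac{3^{9/4}}{4\sqrt2\,\pi^2}LT^{3/2}$, with or without monotonicity.

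## 1 Introduction

Mean field games (Huang et al. (2006), Lasry and Lions (2007)) describe large populations through one agent who responds to the distribution of all others. In finite games this response is discontinuous, which obstructs fixed point iteration. Cui and Koeppl (2021) therefore study two smoothed equilibria. Relative entropy (RelEnt) equilibria use the softmax of a regularized action-value function, while Boltzmann equilibria use the softmax of the ordinary optimal one.

Their existence, contraction and approximation results hold for both notions, and the two behave alike in their experiments. For deep reinforcement learning they keep only the Boltzmann version, which is easier to fit numerically.

At low temperatures, the usual substitute for contractivity is the monotonicity condition of Lasry and Lions (2007), which expresses aversion to crowds. It makes the RelEnt equilibrium unique at every temperature (Isobe et al. (2024)). We ask whether it does the same for Boltzmann equilibria.

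**A motivating example.** Agents end up on the left or the right and pay for the crowd on their side. On the way they pass through one of two rooms. In each room, the best door usually leads to one side, while five slightly worse doors lead to the other.

If the left becomes crowded, Boltzmann agents favor the room whose best door leads right. Once inside, most of them take another door and end up on the left. Avoiding the crowd has made it larger.

**Our contribution.** We find all horizons and priors for which this effect can destroy uniqueness. The same boundary separates polynomial time from PPAD-completeness. Beyond it, we construct congestion games in which Boltzmann fictitious play does not converge, which answers negatively a case left open by Eich et al. (2025). Lastly, for dynamics independent of the mean field, we replace the sufficient temperature of Cui and Koeppl (2021) by the asymptotically exact one.

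## 2 Finite mean field games

### 2.1 Monotone games

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$. Time runs over $0,\dots,H$, where $H=T-1\ge1$. A mean field $\mu\in\mathcal M$ is a sequence of state distributions with given $\mu_0$. We put $d_{\mathcal M}(\mu,\mu')=\max_t d_{TV}(\mu_t,\mu'_t)$. The following is assumed throughout.

**Assumption 1.** The transitions $p(s'\mid s,a)$ do not depend on the mean field. The reward is $r(s,a,\nu)=r^0(s,a)+f(s,\nu)$, where $|f(s,\nu)-f(s,\nu')|\le L\,d_{TV}(\nu,\nu')$.

**Definition 1.** The game is *monotone* if for all $\nu,\nu'$,
$$\sum_s\big(f(s,\nu)-f(s,\nu')\big)\big(\nu(s)-\nu'(s)\big)\le0 .$$
It is a *congestion game* if there are disjoint sets $C\subseteq\mathcal S$, called resources, such that $f(s,\nu)=-c_C\,\nu(C)$ for $s\in C$, with $c_C\ge0$, and $f=0$ elsewhere. A congestion game is *simple* if each resource is a single state, is reachable only at time $H$, and has $c_C=1$.

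Congestion games are monotone and have a concave quadratic potential.

### 2.2 Boltzmann equilibria

Fix a temperature $\eta>0$ and a positive prior policy $q$ with smallest entry $q_{\min}$. For $g=(g_1,\dots,g_H)$ with $g_t\in\mathbb R^{\mathcal S}$, let $Q_t$ be the optimal action-value function for the rewards $r^0(s,a)+g_t(s)$, where $g_0=0$. The *response* $B_\eta(g)\in\mathcal M$ is the mean field induced by
$$\pi_t(a\mid s)\propto q_t(a\mid s)\exp\big(Q_t(s,a)/\eta\big).$$
Adding a constant to any $g_t$ does not change it. Write $f(\mu)=(f(\cdot,\mu_t))_{t=1}^H$ and $\langle g,\mu\rangle=\sum_{t\ge1}\sum_s g_t(s)\mu_t(s)$.

**Definition 2.** An $\eta$-Boltzmann mean field equilibrium (MFE) is a fixed point of $\Gamma_\eta(\mu)=B_\eta(f(\mu))$.

This is the notion of Cui and Koeppl (2021), with the policy omitted because the mean field determines it. Existence follows from Brouwer's theorem.

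## 3 Uniqueness

### 3.1 Toy example

The motivating example has $T=3$, five states, six actions and the uniform prior. From the initial state, three actions lead to each room $\sigma=\pm1$. In room $\sigma$, one action pays a small subsidy and leads to side $\sigma$ with probability $3/4$. The other five lead to side $-\sigma$. The final reward is $-\mu_2(s)$.

Let $x=\mu_2(+1)-\mu_2(-1)$ and $y=-x/(2\eta)$. Near $y=0$ the subsidized action is optimal, so the mean of the chosen room is $\tanh(y/2)$. As the subsidy tends to zero, the side reached from room $\sigma$ at $y=0$ has mean $-3\sigma/4$, and its mean given the action has variance $5/16$. The derivative of the new imbalance in $y$ therefore tends to
$$-\tfrac12\cdot\tfrac34+\tfrac5{16}=-\tfrac1{16}.$$
For $\eta<1/32$ and a small enough subsidy, $\Gamma_\eta$ thus acts on $x$ as an odd continuous self-map of $[-1,1]$ with slope above one at zero. It has at least three fixed points.

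### 3.2 General classification

The number six in this example cannot be lowered.

**Definition 3.** For $\theta\in(0,1/2]$, the pair $(T,\theta)$ is *tame* if one of the following holds:

- $T=2$;
- $T=3$ and $\theta\ge1/5$;
- $T=4$ and $\theta\ge1/(7-2\sqrt5)\approx0.396$.

A prior is *constant* if it uses the same distribution at all states and times.

**Theorem 1.**

(a) *If $(T,q_{\min})$ is tame, then for all $\eta>0$ and all $g,g'$,*
$$\langle g-g',B_\eta(g)-B_\eta(g')\rangle\ge0,$$
*with equality only if $B_\eta(g)=B_\eta(g')$. Consequently, every monotone game has exactly one $\eta$-Boltzmann MFE.*

(b) *If $q$ is constant and $(T,q_{\min})$ is not tame, then some simple congestion game with this horizon and prior has at least three $\eta$-Boltzmann MFE for some $\eta>0$.*

*Proof.* See Appendix A.2. ∎

Rescaling the rewards in (b) gives a congestion game with several equilibria at any prescribed temperature.

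## 4 Computing Boltzmann equilibria

### 4.1 Complexity

Fix $T$ and a constant rational prior $q$. The problem $\mathrm{BOLTZMANN}(T,q)$ takes a monotone game with rational data, affine $f$ and $|r^0|,|f|\le1$, together with integers $1/\eta$ and $1/\delta$ in unary. It asks for $\mu\in\mathcal M$ with $d_{\mathcal M}(\mu,\Gamma_\eta(\mu))\le\delta$.

**Theorem 2.** *If $(T,q_{\min})$ is tame, then $\mathrm{BOLTZMANN}(T,q)$ is solvable in polynomial time. Otherwise it is PPAD-complete, even for simple congestion games.*

*Proof.* See Appendix A.3. ∎

At horizon three with the uniform prior, five actions are therefore easy and six are hard. The smoothing itself creates the difficulty, since the unsmoothed equilibria of the hard instances solve a convex quadratic program.

### 4.2 Fictitious play

After a logarithmic change of time, continuous-time fictitious play with Boltzmann policies is the equation $\dot\mu=\Gamma_\eta(\mu)-\mu$.

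**Proposition 1.** *If $q$ is constant and $(T,q_{\min})$ is not tame, there are a simple congestion game and $\eta>0$ with the following property. The $\eta$-Boltzmann MFE is unique, but every trajectory of fictitious play starting outside an affine subspace of codimension two stays bounded away from it.*

*Proof.* See Appendix A.4. ∎

### 4.3 Critical temperature

High temperatures restore uniqueness. Theorem 3 of Cui and Koeppl (2021), with the worst-case Lipschitz constants allowed by Assumption 1, asks for a temperature of order $|\mathcal A|^2(q_{\max}/q_{\min})^2LT^2$. The exact asymptotic requirement involves neither the action set nor the prior. Let
$$\gamma=\frac{3^{9/4}}{4\sqrt2\,\pi^2}\approx0.212 .$$

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $T_0$ such that the following hold for all $T\ge T_0$ and $L>0$.*

(a) *If $\eta\ge(1+\varepsilon)\gamma LT^{3/2}$, then for every game, monotone or not, and every prior, $\Gamma_\eta$ is a contraction in a metric equivalent to $d_{\mathcal M}$.*

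(b) *If $0<\eta\le(1-\varepsilon)\gamma LT^{3/2}$, then some congestion game with coefficients at most $L$ has at least three $\eta$-Boltzmann MFE. It has two actions, the uniform prior, deterministic transitions, $O(T^4\log T)$ states and $|r|\le L$.*

*Proof.* See Appendix A.5. ∎

Thus monotonicity, which removes the temperature requirement for uniqueness of RelEnt equilibria, does not even improve its leading constant for Boltzmann equilibria.

## 5 Related work

Boltzmann policies were used for learning in MFGs by Guo et al. (2019), and the equilibrium studied here is that of Cui and Koeppl (2021). The closest later work is Eich et al. (2025), who interpret it as a quantal response equilibrium. They prove convergence of continuous-time fictitious play for entropy-regularized monotone games and leave the Boltzmann case to future work.

Algorithms for monotone games, with or without entropy regularization, are analyzed by Perrin et al. (2020), Isobe et al. (2024) and Aydın et al. (2026). Yardim et al. (2024) prove PPAD-completeness of Nash equilibria in MFGs without monotonicity. Our hard instances are monotone potential games.

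Aydın and Başar (2026) and Yan et al. (2026) obtain sufficient contraction conditions for regularized games from the spectral radius of a positive operator. Our time weights follow the same principle, with a nonlinear eigenproblem and a matching lower bound. Wang (2026) gives a sharp threshold for static affine logit systems.

Asadi and Littman (2017) show that a Boltzmann average inside the Bellman backup can have several fixed points for a single agent. That mechanism is absent here, since the response to each mean field is unique.

Our proofs use the likelihood-ratio formula (Williams (1992)), Tikhonov regularization of monotone equations, the replacement method of Lindeberg (1922), and the first eigenfunction of the one-dimensional $3$-Laplacian (see Lindqvist (1995)).

## 6 Evaluation

The boundary in Definition 3 comes from a recursion that can be evaluated exactly. With $n=(1-\theta)/\theta$, put
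$$\rho_0=0,\qquad \rho_{j+1}=\rho_j+\frac{n}{1-\rho_j/4}\quad\text{if }\rho_j<4,\qquad \rho_{j+1}=\infty\quad\text{otherwise}.\tag{1}$$
We have $\rho_1=n$, and $\rho_2\le4$ exactly when $n\le6-2\sqrt5$. Since $n\ge1$, we always have $\rho_3\ge71/15>4$. Hence
$$(T,\theta)\text{ is tame}\iff\rho_{H-1}\le4.\tag{2}$$
For uniform priors the values are as follows.

| Actions | $\rho_1$ | $\rho_2$ | $\rho_3$ | Largest tame $T$ |
|---|---|---|---|---|
| 2 | 1 | 7/3 | 71/15 | 4 |
| 3 | 2 | 6 | ∞ | 3 |
| 4 | 3 | 15 | ∞ | 3 |
| 5 | 4 | ∞ | ∞ | 3 |
| ≥ 6 | ≥ 5 | ∞ | ∞ | 2 |

The LR and RPS problems of Cui and Koeppl (2021) have $T=2$. There the two smoothings coincide, so these benchmarks cannot reveal the difference.

## 7 Conclusion

Replacing soft action values by optimal ones preserves the guarantees of monotonicity only in a short list of cases. Outside it, uniqueness, tractability and convergence of fictitious play can all fail in linear congestion games.

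These are worst-case results. The hard instances use inverse polynomial temperature and accuracy, and the equilibria in Theorem 3(b) may lie close together. It would be useful to identify transition structures that preserve uniqueness at long horizons, and to extend Theorem 3 to dynamics that depend on the mean field.

# A Proofs

## A.1 Derivative of the response

Consider rewards $g+\lambda h$, with $h_0=0$. The functions $Q_t$ and $V_t=\max_aQ_t$ are continuous and piecewise affine in $\lambda$, with finitely many pieces. Except at finitely many $\lambda$, they are locally affine and the sets of optimal actions are locally constant. We call such $\lambda$ *regular* and denote derivatives in $\lambda$ by dots.

At a regular point, with $V_{H+1}=0$, we have
$$\dot Q_t(s,a)=h_t(s)+\sum_{s'}p(s'\mid s,a)\dot V_{t+1}(s').$$
Put $u_t(s,a)=\dot Q_t(s,a)-\dot V_t(s)$. Bars, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to $a\sim\pi_t(\cdot\mid s)$ at a fixed state. The symbol $\mathbb E$ refers to the trajectory $(S_t,A_t)$ of the Boltzmann policy.

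**Lemma A.1.** *At regular $\lambda$, the function $u_t(s,\cdot)$ vanishes on optimal actions and takes values in an interval of length $2\sum_{j>t}\|h_j\|_\infty$. For every $\varphi:\mathcal S\to\mathbb R$,*
$$\eta\frac{d}{d\lambda}\mathbb E\varphi(S_t)=\mathbb E[\varphi(S_t)M_t],\qquad M_t=\sum_{k<t}\big(u_k(S_k,A_k)-\bar u_k(S_k)\big).\tag{3}$$

*Proof.* An optimal action stays optimal nearby, so $\dot V_t(s)=\dot Q_t(s,a)$ for that action. Backward induction gives $|\dot V_t|\le\sum_{j\ge t}\|h_j\|_\infty$, and hence the bound on the range. Finally, $\eta\frac{d}{d\lambda}\log\pi_k=u_k-\bar u_k$. Differentiating the probability of each trajectory gives (3). ∎

## A.2 Proof of Theorem 1

Write $\theta=q_{\min}$ and $n=(1-\theta)/\theta$.

**Part (a).** Put $h=g'-g$ and fix a regular $\lambda\in[0,1]$. We compare the value of $h$ under the Boltzmann policy with its value under an optimal policy. Define
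$$e_t(s)=\mathbb E\Big[\sum_{j\ge t}h_j(S_j)\,\Big|\,S_t=s\Big]-\dot V_t(s),\qquad \xi_t(s,a)=\sum_{s'}p(s'\mid s,a)e_{t+1}(s').$$
The expectation of $\sum_{j\ge t}h_j(S_j)$ given $(S_t,A_t)$ is $\dot V_t+u_t+\xi_t$. Thus $e_H=0$ and $e_t=\bar u_t+\bar\xi_t$. By (3),
$$\eta\frac{d}{d\lambda}\langle h,B_\eta(g+\lambda h)\rangle=W_0,\qquad\text{where } W_k=\sum_{j=k}^{H-1}\mathbb E\operatorname{Cov}(u_j,u_j+\xi_j).$$

If $u_t(s,\cdot)$ is not identically zero, some action is suboptimal. An optimal action then has probability $\theta'>\theta$. Since $u_t$ vanishes on that action, Cauchy–Schwarz gives $\bar u_t^2\le(1-\theta')(\operatorname{Var}u_t+\bar u_t^2)$. There are finitely many states and times, so some $0<n'<n$ satisfies
$$\bar u_t^2\le n'\operatorname{Var}u_t\quad\text{everywhere}.\tag{4}$$
Let $\rho'_j$ be the sequence (1) with $n'$ in place of $n$. Its finite terms with $j\ge1$ increase strictly with the parameter, so (2) gives $\rho'_{H-1}<4$.

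We show by backward induction that
$$W_k\ge0\quad\text{and}\quad\mathbb Ee_k^2\le\rho'_{H-k}W_k .$$
This is clear for $k=H$. For the induction step, put $\rho=\rho'_{H-k-1}<4$. Jensen's inequality gives
$$\rho W_{k+1}\ge\mathbb E\xi_k^2=\mathbb E\big[\operatorname{Var}\xi_k+\bar\xi_k^2\big].$$
Together with $\operatorname{Cov}(u_k,\xi_k)\ge-\frac\rho4\operatorname{Var}u_k-\frac1\rho\operatorname{Var}\xi_k$, this yields
$$W_k\ge\Big(1-\frac\rho4\Big)\mathbb E\operatorname{Var}u_k+\frac1\rho\mathbb E\bar\xi_k^2\ge0.\tag{5}$$
When $\rho=0$ we have $\xi_k=0$, and the terms containing $1/\rho$ are omitted. By Cauchy–Schwarz,
$$(\bar u_k+\bar\xi_k)^2\le\Big(\frac{n'}{1-\rho/4}+\rho\Big)\Big(\frac{1-\rho/4}{n'}\bar u_k^2+\frac1\rho\bar\xi_k^2\Big).$$
Taking expectations and using (4) and (5) completes the induction.

If $W_k=0$, then (5) gives $\operatorname{Var}u_k=0$ almost surely, and so $W_{k+1}=0$. Hence $W_0=0$ forces every $M_t$ to vanish, and by (3) the response has derivative zero. Integrating over $\lambda$ proves the inequality and its equality case.

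For two equilibria $\mu,\mu'$, take $g=f(\mu)$ and $g'=f(\mu')$. Monotonicity of the game gives the reverse inequality, so $\mu=\mu'$.

**Part (b).** Let $a_\circ$ be an action with $q(a_\circ)=\theta$. For $\varphi,\psi:\mathcal A^j\to\mathbb R$ and $\omega\sim q^{\otimes j}$, define the bilinear form
$$\mathfrak B(\varphi,\psi)=\sum_{t<j}\mathbb E\operatorname{Cov}_{a\sim q}\Big(\mathbb E[\varphi(\omega)\mid\omega_{<t},\omega_t=a],\ \psi(\omega_{<t},a,a_\circ,\dots,a_\circ)\Big).$$
Its value is unchanged if both functions are extended to longer words by ignoring the later letters.

**Lemma A.2.** *If $(T,\theta)$ is not tame, then $\mathfrak B$ is not symmetric on $\mathbb R^{\mathcal A^H}$, and there are $\varphi^\pm$ with $\mathfrak B(\varphi^-,\varphi^-)<0<\mathfrak B(\varphi^+,\varphi^+)$.*

*Proof.* We have $H\ge2$. Let $\chi(a)=\mathbf 1\{a=a_\circ\}-\theta$, $\varphi^+=\chi(\omega_0)$ and $\psi=\chi(\omega_0)\chi(\omega_1)$. Then
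$$\mathfrak B(\varphi^+,\varphi^+)=\theta(1-\theta),\qquad\mathfrak B(\varphi^+,\psi)=\theta(1-\theta)^2,\qquad\mathfrak B(\psi,\varphi^+)=0 .$$

To find $\varphi^-$, call $\varphi$ *normalized* if $\varphi(a_\circ,\dots,a_\circ)=0$ and $\mathbb E\varphi=1$, and call $\kappa=\mathfrak B(\varphi,\varphi)$ its *value*. At depth one, $\mathbf 1\{a\ne a_\circ\}/(1-\theta)$ is normalized and has value $1/n=1/\rho_1$.

Given a normalized $\varphi$ of depth $j$ and numbers $\zeta,\bar u,\bar\xi$ with $\bar u+\bar\xi=1$, put
$$u(a)=\frac{\bar u\,\mathbf 1\{a\ne a_\circ\}}{1-\theta},\qquad\xi(a)=\bar\xi-\zeta\,(u(a)-\bar u),\qquad\varphi'(a,\omega)=u(a)+\xi(a)\varphi(\omega).$$
Then $\varphi'$ is normalized of depth $j+1$, and its value is
$$\operatorname{Cov}(u+\xi,u)+\kappa\,\mathbb E\xi^2=(1-\zeta+\kappa\zeta^2)\frac{\bar u^2}{n}+\kappa\bar\xi^2 .$$
We use two choices.

1. If $\kappa=1/\rho_j$ with $\rho_j<4$, then $\zeta=\rho_j/2$ and $\bar\xi=\rho_j/\rho_{j+1}$ give the value $1/\rho_{j+1}$.
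2. For any $\kappa$, the choice $\zeta=2$ and $\bar\xi=0$ gives the value $(4\kappa-1)/n$.

Apply the first choice until the first index $j$ with $\rho_j\ge4$. By (2), $j\le H-1$. If $\rho_j>4$, one application of the second choice gives a negative value. If $\rho_j=4$, then $j\le H-2$, and two applications do so. ∎

We now turn this form into a game. A *tree game* of dimension $m$ starts in a random tree from a finite collection. The state records the tree and the actions taken so far. In each tree, every word $\omega\in\mathcal A^H$ has a label $\ell(\omega)\in[-1,1]^m$. On completing $\omega$, the agent moves to the absorbing state $(i,\sigma)\in\{1,\dots,m\}\times\{\pm1\}$ with probability $(1+\sigma\ell_i(\omega))/(2m)$. These final states are the resources of a simple congestion game.

For any $\mu\in\mathcal M$, put
$$x_i(\mu)=m\big(\mu_H(i,+)-\mu_H(i,-)\big),\qquad y=-\frac{x(\mu)}{2m^2\eta}.\tag{6}$$
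The expected final reward after $\omega$ is $\eta\langle\ell(\omega),y\rangle$ plus a constant common to all words. We always take $r^0$ proportional to $\eta$. Then $x(\Gamma_\eta(\mu))$ is the population's mean label $X(y)$, where the function $X$ does not depend on $\eta$. Equilibria correspond bijectively to solutions of $X(y)=-2m^2\eta y$.

A *mirror pair* with data $(\ell,g^0,b)$ consists of two trees of equal mass. Both pay $\eta b$ for each occurrence of $a_\circ$ in the word. The first has labels $\ell$ and pays $\eta g^0(\omega)$ on completing $\omega$. The second uses $-\ell$ and $-g^0$.

**Lemma A.3.** *Let $g(\omega)=\langle\ell(\omega),y\rangle+g^0(\omega)$ and suppose $2\|g\|_\infty\le b\le1$. Then coordinate $i$ of the mean label of the mirror pair is*
$$\mathfrak B(\ell_i,g)+O\big(b\|\ell_i\|_\infty\|g\|_\infty\big),$$
*with a constant depending only on $T$ and $q$.*

*Proof.* Continuing with $a_\circ$ is always optimal, since any other continuation loses at least $\eta b$ and gains at most $2\eta\|g\|_\infty$. In the first tree, therefore,
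$$\pi(a\mid\omega_{<t})\propto q(a)\exp\big(b\mathbf 1\{a=a_\circ\}+g(\omega_{<t},a,a_\circ,\dots,a_\circ)\big).$$
This formula defines an expectation $\mathbb E_{b,g}\ell_i$ that is smooth in $(b,g)$ everywhere. Differentiating the probabilities of words shows that its derivative in $g$ at $(0,0)$ is $\mathfrak B(\ell_i,\cdot)$. On the segment from $(b,-g)$ to $(b,g)$, the derivative differs from this by $O(b\|\ell_i\|_\infty)$. The mean label of the pair is $\frac12(\mathbb E_{b,g}\ell_i-\mathbb E_{b,-g}\ell_i)$, so integration along the segment proves the claim. ∎

Take $m=1$ and one mirror pair with $g^0=0$ and $\ell=\varphi^-$, scaled to have norm one. For small $b$ and $y=b/2$,
$$X(y)=y\big(\mathfrak B(\varphi^-,\varphi^-)+O(b)\big)<0 .$$
Set $\eta=-X(y)/(2y)$. Since $X$ is odd, each of $y$, $0$ and $-y$ gives an equilibrium. ∎

## A.3 Proof of Theorem 2

By Lemma A.1, $|M_t|\le2H^2\max_j\|h_j\|_\infty$. Hence $B_\eta$ and $\Gamma_\eta$ have polynomially bounded Lipschitz constants. Dynamic programming evaluates them to any required accuracy in polynomial time. Finding an approximate fixed point of such a self-map of a product of simplices is in PPAD (Papadimitriou (1994), Etessami and Yannakakis (2010)).

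**Tame case.** Let $E$ be the Euclidean space of arrays $(g_1,\dots,g_H)$ whose entries sum to zero at each time. Let $\bar\mu$ be uniform at all times $t\ge1$, and extend $f$ affinely to $\bar\mu+E$. The extension is monotone, because for affine $f$ the defining inequality is homogeneous in $\nu-\nu'$. On $E\times E$, define
$$G(\zeta,g)=\big(g-\operatorname{proj}_Ef(\bar\mu+\zeta),\ B_\eta(g)-\bar\mu-\zeta\big).$$
In $\langle G(w)-G(w'),w-w'\rangle$ the cross terms cancel. The remaining terms are nonnegative by monotonicity of the game and Theorem 1(a). Thus $G$ is a monotone operator, with a polynomial Lipschitz constant $\Lambda$. The equilibrium provides a zero $w^*$ of polynomial norm.

For $\epsilon>0$, the map
$$w\mapsto w-\frac{\epsilon}{(\Lambda+\epsilon)^2}\big(G(w)+\epsilon w\big)$$
contracts squared distances by the factor $1-\epsilon^2/(\Lambda+\epsilon)^2$. Its fixed point $w_\epsilon$ satisfies $G(w_\epsilon)=-\epsilon w_\epsilon$. Monotonicity gives $\langle w_\epsilon,w_\epsilon-w^*\rangle\le0$, so $\|w_\epsilon\|\le\|w^*\|$ and $\|G(w_\epsilon)\|\le\epsilon\|w^*\|$.

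Starting at zero and rounding to polynomially many bits, we therefore reach any inverse polynomial bound on $\|G(\zeta,g)\|$ in polynomial time. For $\mu=B_\eta(g)$, the two components of $G$ bound $\|g-\operatorname{proj}_Ef(\mu)\|$ up to a polynomial factor. Since $\Gamma_\eta(\mu)=B_\eta(\operatorname{proj}_Ef(\mu))$, they also bound $d_{\mathcal M}(\mu,\Gamma_\eta(\mu))$ up to such a factor. We output a sufficiently accurate rational approximation of $\mu$ in $\mathcal M$.

**Hardness.** Deligkas et al. (2022) prove that finding a well-supported Nash equilibrium of a two-action polymatrix game with payoffs in $[0,1]$ is PPAD-hard for every tolerance below $1/3$. Fix $\varepsilon=1/10$. Encoding mixed strategies by numbers in $[-1,1]$ and taking payoff differences shows that the following problem is PPAD-hard.

Given rational $P\in\mathbb R^{m\times m}$ and $d\in\mathbb R^m$ with $\sum_j|P_{ij}|+|d_i|\le1$ for all $i$, find $\hat z\in[-1,1]^m$ such that
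$$\sigma(P\hat z+d)_i>2\varepsilon\ \Longrightarrow\ \hat z_i=\sigma\qquad\text{for all }i\text{ and }\sigma=\pm1.\tag{7}$$
We first build a component that transmits a signal in one direction only.

**Lemma A.4.** *If $(T,\theta)$ is not tame, there are $c>0$, a probability vector $(p_k)_{k=1}^4$, and functions $\varphi_k,\psi_k:\mathcal A^H\to[-\frac12,\frac12]$ such that*
$$\sum_kp_k\begin{pmatrix}\mathfrak B(\varphi_k,\varphi_k)&\mathfrak B(\varphi_k,\psi_k)\\\mathfrak B(\psi_k,\varphi_k)&\mathfrak B(\psi_k,\psi_k)\end{pmatrix}=\begin{pmatrix}0&c\\0&0\end{pmatrix}.$$
*They can be chosen rational if $q$ is rational.*

*Proof.* By Lemma A.2, choose a first pair with $\mathfrak B(\varphi_1,\psi_1)-\mathfrak B(\psi_1,\varphi_1)=1$. Its matrix differs from $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ by a symmetric matrix. Write that difference as a linear combination of $ww^\top$ for $w=(1,0),(0,1),(1,1)$.

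The pair $(w_1\varphi^\pm,w_2\varphi^\pm)$ has matrix $\mathfrak B(\varphi^\pm,\varphi^\pm)ww^\top$. Three such pairs with suitable signs and nonnegative weights cancel the difference. Now rescale all functions by a common factor and normalize the weights. The properties in Lemma A.2 are open conditions, so all choices can be rational. ∎

We construct a tree game with $2m$ components of equal mass, two for each $i$. The parameters $R\ge2$ and $\alpha>0$ are chosen below. Write $z=y/R$, let $\mathbf e_i$ be the $i$-th unit vector, and let $P_i$ be row $i$ of $P$.

*The barrier for $i$* consists of two equally likely trees, indexed by $\sigma=\pm1$. Choosing $a_\circ$ first costs $\eta R$ and gives the label $\sigma\mathbf e_i$. Every other first action is free and gives the label $0$. The mean label is $\beta(y_i)\mathbf e_i$, where
$$\beta(y)=\frac12\sum_{\sigma=\pm1}\frac{\sigma\,\theta e^{\sigma y-R}}{\theta e^{\sigma y-R}+1-\theta}.$$
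The function $\beta$ is odd and increasing, with $\beta(R)\ge\theta/4$ and $\beta'(y)\le e^{|y|-R}$.

*The link for $i$* is a mixture, with weights $p_k$, of the mirror pairs
$$\ell=\alpha(\varphi_k\mathbf e_i-\psi_kP_i),\qquad g^0=-\alpha Rd_i\psi_k,\qquad b=2\alpha R .$$
Here $g=\alpha R\big(\varphi_kz_i-\psi_k(Pz+d)_i\big)$. For $\|z\|_\infty\le1$, Lemmas A.3 and A.4 show that its mean label is
$$-\kappa(Pz+d)_i\,\mathbf e_i,\qquad\kappa=c\alpha^2R,$$
up to an error of $O\big(\alpha^3R^2(\|z\|_\infty+\|d\|_\infty)\big)$ in each coordinate. For every $z$, each coordinate of its mean label is at most $\alpha$ in absolute value.

Set $\alpha=\varepsilon/(CmR)$, where $C$ is a large integer depending only on $T$ and $q$. Choose an integer $R=O(\log(2m))$, and then $\eta$ and $\delta$, such that
$$Re^{-\varepsilon R}\le\frac{\varepsilon\kappa}4,\qquad4m^3\eta R\le\frac{\varepsilon\kappa}8,\qquad4m^2\delta\le\frac{\varepsilon\kappa}4 .$$
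Both $1/\eta$ and $1/\delta$ can be polynomially bounded integers. The game has $O(m)$ states and $|r^0|\le1$.

Consider the scaled residual
$$F(z)=2m\big(X(y)-x\big)=2mX(Rz)+4m^3\eta Rz .$$
For large $C$, our choices give
$$\big|F_i(z)-\beta(Rz_i)+\kappa(Pz+d)_i\big|\le\frac{\varepsilon\kappa}4\big(\|z\|_\infty+\|d\|_\infty\big)\quad\text{if }\|z\|_\infty\le1,\tag{8}$$
$$|\beta(Rz_i)|\le\frac{\varepsilon\kappa}4|z_i|\quad\text{if }|z_i|\le1-\varepsilon.\tag{9}$$

Suppose $d_{\mathcal M}(\mu,\Gamma_\eta(\mu))\le\delta$, and define $z$ through (6). Then $\|F(z)\|_\infty\le4m^2\delta\le\varepsilon\kappa/4$. If $\sigma z_i>1$ for some $i$ and $\sigma$, we would have $\sigma F_i(z)\ge\theta/4-m\alpha>\varepsilon\kappa/4$. Hence $\|z\|_\infty\le1$.

If $\sigma z_i\le1-\varepsilon$, then $\sigma\beta(Rz_i)\le\varepsilon\kappa/4$ by (9) and monotonicity of $\beta$. In that case (8) gives $\sigma(Pz+d)_i\le\varepsilon$. Equivalently,
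$$\sigma(Pz+d)_i>\varepsilon\ \Longrightarrow\ \sigma z_i>1-\varepsilon.\tag{10}$$
Round each coordinate with $|z_i|>1-\varepsilon$ to its sign. This changes each coordinate of $Pz$ by at most $\varepsilon$, so the resulting $\hat z$ satisfies (7). ∎

## A.4 Proof of Proposition 1

Use the preceding construction with
$$m=2,\qquad d=0,\qquad P=\frac13\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$
Every equilibrium satisfies $\|z\|_\infty\le1$ and (10). If $z_1>1-\varepsilon$, then $(Pz)_2>\varepsilon$, so $z_2>1-\varepsilon$. This gives $(Pz)_1<-\varepsilon$ and hence $z_1<-(1-\varepsilon)$, a contradiction. Condition (10) is invariant under quarter turns, so every equilibrium has $\|z\|_\infty\le1-\varepsilon$.

On this square, (8) and (9) give
$$-\langle z,F(z)\rangle\ge\kappa\big(\tfrac13-\varepsilon\big)\|z\|_2^2 .$$
The only equilibrium is therefore $z=0$. Fictitious play induces $\dot z=-F(z)/(4m^3\eta R)$, so $\|z\|_2$ increases whenever $0<\|z\|_2\le1/2$. It thus never falls below $\min(\|z(0)\|_2,1/2)$. The exceptional initial conditions are those with $x(\mu)=0$. ∎

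## A.5 Proof of Theorem 3

Both bounds rest on one estimate for the martingale in (3).

**Lemma A.5.** *Let $M$ be a martingale with $M_0=0$. Suppose that, given the past, $M_{k+1}-M_k$ lies in an interval of length $2c_k$, where $c=(c_0,\dots,c_{t-1})$ is deterministic. Then*
$$\mathbb E|M_t|\le\sqrt{2/\pi}\,\|c\|_2+2\|c\|_3 .$$
*If the increments are independent and uniform on $\{\pm c_k\}$, then also $\mathbb E|M_t|\ge\sqrt{2/\pi}\,\|c\|_2-2\|c\|_3$.*

*Proof.* We may assume $\delta=\|c\|_3>0$. For a standard normal $Z$, put
$$\psi_k(x)=\mathbb E\Big|x+\Big(\delta^2+\sum_{k\le j<t}c_j^2\Big)^{1/2}Z\Big| .$$
These functions are convex, with $|\psi_k'''|\le1/(2\delta^2)$ and $\psi_k(x)=\mathbb E\psi_{k+1}(x+c_kZ)$. The $k$-th increment has conditional variance at most $c_k^2$ and conditional third absolute moment at most $2c_k^3$.

Expand both $\psi_{k+1}(M_{k+1})$ and $\psi_{k+1}(M_k+c_kZ)$ to second order at $M_k$. This gives
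$$\mathbb E\psi_{k+1}(M_{k+1})-\mathbb E\psi_k(M_k)\le c_k^3/\delta^2 .$$
For increments $\pm c_k$ the second-order terms agree, so the bound holds in absolute value. Summing over $k$ gives a total error of at most $\delta$. To finish, note that $\psi_t(x)-|x|$ and $\psi_0(0)-\sqrt{2/\pi}\,\|c\|_2$ both lie in $[0,\delta]$. ∎

Next we define the extremal time profile. Let
$$\varpi=\int_0^1(1-x^3)^{-1/3}dx=\frac{2\pi}{3\sqrt3},$$
so that $\gamma=(4\pi\varpi^3)^{-1/2}$. Define the decreasing function $D:[0,1]\to[0,1]$ by $\int_{D(\tau)}^1(1-x^3)^{-1/3}dx=\varpi\tau$, and put
$$v=-D'=\varpi(1-D^3)^{1/3},\qquad J(\tau)=\Big(\int_0^\tau D^2\Big)^{1/2}.$$
The function $v$ increases from $0$ to $\varpi<2$, and $D(\tau)=\int_\tau^1v$. Differentiating $v^3$ gives $vv'=\varpi^3D^2$, and hence $v^2=2\varpi^3J^2$. Since $D$ decreases, we obtain
$$J(\tau)=\sqrt{2\pi}\,\gamma\,v(\tau),\qquad J(\tau)\ge J(1)\sqrt\tau.\tag{11}$$

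**Part (a).** Let $\kappa=H^{-1/12}$ and $v_t=v(t/H)+\kappa$. We use the metric
$$\Delta(\mu,\mu')=\max_{1\le t\le H}\frac{d_{TV}(\mu_t,\mu_t')}{v_t}.$$
Apply Lemma A.1 with $g=f(\mu)$ and $h=f(\mu')-f(\mu)$, and abbreviate $\Delta=\Delta(\mu,\mu')$. Then $\|h_t\|_\infty\le L\Delta v_t$. Lemma A.5 therefore applies with
$$c_k=L\Delta\sum_{j>k}v_j\le L\Delta H\big(D(k/H)+3\kappa\big).$$
For $\tau=t/H$ and $c=(c_k)_{k<t}$, comparing sums with integrals gives
$$\|c\|_2\le L\Delta H^{3/2}\big(J(\tau)+H^{-1/2}+3\kappa\sqrt\tau\big),\qquad\|c\|_3\le4L\Delta H^{3/2}\kappa^2 .$$
Integrate (3) over $\lambda\in[0,1]$, maximize over $\|\varphi\|_\infty\le1$, and use (11). With absolute implied constants,
$$d_{TV}\big(\Gamma_\eta(\mu)_t,\Gamma_\eta(\mu')_t\big)\le\frac{\sup_\lambda\mathbb E|M_t|}{2\eta}\le\frac{L\Delta H^{3/2}}\eta\Big((1+O(\kappa))\gamma v(\tau)+O(\kappa^2)\Big).$$
Dividing by $v_t$ bounds the Lipschitz constant by $(1+O(\kappa))\gamma LH^{3/2}/\eta$. This is below one for large $T$.

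**Part (b).** We build a game in which the optimal continuation soon commits to one side, while the Boltzmann agent almost never commits. Let $K=\lceil3\log_2H\rceil$. Define integers
$$\hat v_t=\lfloor Hv(t/H)\rfloor\,\mathbf 1\{t\ge\sqrt H\},\qquad w_k=\sum_{t>k}\hat v_t .$$
Uniformly in $k$, we have $w_k=H^2(D(k/H)+o(1))$.

The actions are $\pm1$, and we write $Y_t=\sum_{k<t}w_kA_k$. All agents start in one state, and every state at a time $t\ge1$ has a *side* $\varphi=\pm1$.

- An agent is *free* until it has played the same action $K$ times in a row. Its state records $t$, $Y_t$, the last action and the length of the current run. Its side is the sign of $Y_t$, with ties broken by the last action.
- After $K$ consecutive actions $\sigma$, it is *locked* for the rest of the game. Its state is $(t,\sigma)$, its side is $-\sigma$, and it earns $r^0=b$ per step, where $0<b\le L$.

Free states have $r^0=0$. There are $O(H^4K)$ states. The resources are the sets of states with a given time $t\ge1$ and a given side. Both sides at time $t$ have the same coefficient $L_t$, chosen below.

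Put $h_t=-\hat v_t\varphi$, and let $X_t(\lambda)$ be the mean side at time $t$ under $B_\eta(\lambda h)$. By symmetry, $X_t$ is odd. Consider regular $\lambda$ with $0<\lambda<b/(2w_0)$. Every optimal continuation then maximizes the number of locked steps.

After action $a$ in a free state at time $k$, the unique fastest way to lock is to repeat $a$. This takes fewer than $K$ further steps, after which $h_t=a\hat v_t$. If there is no time to lock, at most $K$ rewards remain. In both cases, the next state has $\dot V_{k+1}=aw_k+O(KH)$. Consequently,
$$M_t=\sum_{k<t}\tilde w_k(S_k)\big(A_k-\mathbb E[A_k\mid S_k]\big),$$
where $|\tilde w_k|\le w_k$, $\tilde w_k=w_k+O(KH)$ on free states, and $\tilde w_k=0$ on locked states.

For fixed $H$ and $\eta$, the policy tends to the uniform one as $b\to0$, uniformly in these $\lambda$. Choose $b$ so small that replacing the policy by the uniform one, with the $\tilde w_k$ held fixed, changes each $\mathbb E[\varphi(S_t)M_t]$ by at most one.

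From here on, expectations refer to the uniform policy. The probability of ever locking is at most $H2^{1-K}\le2H^{-2}$. By orthogonality of martingale increments,
$$\mathbb E\Big(\sum_{k<t}\big(\tilde w_k(S_k)-w_k\big)A_k\Big)^2=O(K^2H^3).$$
Moreover, $|Y_t|=O(H^3)$, and $\varphi(S_t)Y_t=|Y_t|$ unless the agent is locked. Hence (3) gives
$$\eta X_t'(\lambda)\ge\mathbb E|Y_t|-O(KH^{3/2}).$$

For $t\ge\sqrt H$, (11) shows that $(w_k)_{k<t}$ has Euclidean norm at least $(1-o(1))H^{5/2}J(t/H)$. This is at least a constant times $H^2\sqrt t$. Its $3$-norm is $O(H^2t^{1/3})$, which is negligible in comparison, as is $KH^{3/2}$. Lemma A.5 and (11) therefore yield
$$\eta X_t'(\lambda)\ge(1-o(1))\,2\gamma H^{5/2}v(t/H)\ge(1-o(1))\,2\gamma H^{3/2}\hat v_t ,$$
uniformly in $t\ge\sqrt H$, $\lambda$ and $\eta$.

Now let $\eta\le(1-\varepsilon)\gamma LT^{3/2}$ with $T$ large, and fix one such $\lambda$. Integrating from $X_t(0)=0$ gives $X_t(\lambda)\ge2\lambda\hat v_t/L$ whenever $\hat v_t>0$. For these $t$, set
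$$L_t=\frac{2\lambda\hat v_t}{X_t(\lambda)}\le L,$$
and set $L_t=0$ otherwise. For $\mu=B_\eta(\lambda h)$ and every state $s$ at time $t$,
$$f(s,\mu_t)=-\frac{L_t}2\big(1+\varphi(s)X_t(\lambda)\big)=\lambda h_t(s)-\frac{L_t}2 .$$
Constants do not affect the response, so $\mu$ is an equilibrium. Since $X_t$ is odd, the same calculation applies to $B_\eta(-\lambda h)$ and $B_\eta(0)$. The three are distinct because $X_H(\lambda)>0$. ∎
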